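# Hiding Every Saddle: A Tight Deterministic Bound for Stationary-Point Search on Tori of Dimension at Least Seven

Claude

*Autonomous unpublished manuscript*

## Abstract

Li's scale-adaptive Cut-and-Flow algorithm finds an $\varepsilon$-stationary point of a function $f:\mathbb T^d\to\mathbb R$ with 1-Lipschitz gradient using

$$O_d\big(\varepsilon^{-2(d-1)/(d+1)}\big)$$

exact value–gradient queries. We prove that, for every fixed $d\ge7$, no deterministic algorithm improves this bound by more than a constant factor. A hard function on a box needs to hide only a minimum. Our periodic instances also hide a maximum and saddles of every index. Each saddle is delayed by a lower-dimensional minimization problem and then escapes through a branching structure that spreads in all directions.

For $4\le d\le6$ we obtain the same lower bound only when the output must also satisfy $f(x)\le f(0)$, a condition that Li's algorithm meets. For $d\ge4$, the construction also gives logarithm-free deterministic lower bounds on the cube and, under a bounded initial gap, on $\mathbb R^d$. The unrestricted periodic problem stays open for $3\le d\le6$.

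## 1 Introduction

Can a saddle be easier to find than a minimum? On a box the question can be avoided, because a hard function may keep all its stationary points in one hidden place. On a torus it cannot be avoided: a Morse function on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ has at least $\binom dk$ critical points of index $k$, and an algorithm may return whichever is cheapest.

Call a function *1-smooth* if its gradient is 1-Lipschitz. Let $Q_{\mathbb T^d}(\varepsilon)$ be the deterministic worst-case number of exact value–gradient queries needed to find a point with $|\nabla f|\le\varepsilon$, for 1-smooth $f:\mathbb T^d\to\mathbb R$. Li (Theorem 3.1) proves, for $d\ge2$, that

$$Q_{\mathbb T^d}(\varepsilon)=O_d(\varepsilon^{-\alpha_d}),\qquad \alpha_d=\frac{2(d-1)}{d+1},\tag{1.1}$$

and leaves tightness open. That algorithm only descends, so it makes no use of the critical points forced by topology. We show that in dimension at least seven they are of no help:

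$$Q_{\mathbb T^d}(\varepsilon)=\Theta_d(\varepsilon^{-\alpha_d})\qquad(d\ge7).\tag{1.2}$$

To see the exponent from the adversary's side, rescale so that the target accuracy is constant and the domain has size $X\asymp1/\varepsilon$. A descending path of length $T$ needs a channel of depth about $T$, and hence of width $w\asymp\sqrt T$. Sealing a cross-section against such a channel takes $(X/w)^{d-1}$ queries. This equals $T$ when $T=X^{\alpha_d}$.

A bare channel, however, can be followed in $T/w$ steps. It must be interrupted by *stages* that make the algorithm pay about one query per unit of descent. Our stages for saddles rest on one principle:

*a saddle can be delayed within its ascending directions, provided that it can escape in all directions.*

For index $k$, the delay is a minimization instance in dimension $d-k$. By itself this yields only the exponent $\alpha_{d-k}$. We attach to it a comb of prepared exits. The comb branches in an ascending direction, and its branches then bend to spread over all $d-1$ transverse directions. This recovers $\alpha_d$.

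The closest earlier result is due to Ou, Paudice, and Wang (2026, Theorems 2 and 4). For $d\ge4$ they prove, up to polylogarithmic factors, deterministic lower bounds $\varepsilon^{-\alpha_d}$ for KKT points on the cube and $\varepsilon^{-2}$ on $\mathbb R^d$ with bounded initial gap. They also remove the logarithm from the cube upper bound of Bubeck and Mikulincer (2024). These statements do not give a bound on the torus. For example, a smooth periodic function obtained by reflection is stationary at every corner of the cube. In the plane, Hollender and Zampetakis (2025) prove an $\Omega(1/\varepsilon)$ bound for bounded functions on $\mathbb R^2$.

Several ingredients have precedents:

- A descending path in an ascending background goes back to Vavasis (1993).
- Nested platforms appear in Zhou, Liu, and Suzuki (2026).
- Ou, Paudice, and Wang extend a path after each block of queries, mask new pieces near old queries, and keep inherited restrictions from propagating through the recursion. Our construction for minima shares these three features, but loses only a constant over all levels.
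- Sun and Bao (2026) connect grid sites in a prescribed order while retaining many entrances and exits. They obtain tight cube bounds under a Lipschitz Hessian.
- Our routes use a random intermediate point in the manner of Valiant (1982).

The main new step is the treatment of saddles at the full exponent.

All lower bounds below are for deterministic algorithms. For $4\le d\le6$ we prove that (1.1) is optimal only among algorithms whose output is no higher than $f(0)$. We prove nothing new for $d\le3$.

**Organization.** Section 2 introduces channels, stages, and modules. Section 3 builds modules for minima and saddles and proves the lower bounds. Section 4 explains the threshold seven. The appendices contain the routing, smoothing, and gluing arguments.

## 2 Channels, staircases, and resisting oracles

A *resisting oracle* answers queries one at a time and afterwards exhibits a function consistent with its answers. We use probability only to show that the oracle has a good choice. Asymptotic notation refers to $X\to\infty$ and is uniform in the queries.

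Fix $d\ge4$. Put $e=\mathbf 1/\sqrt d$ and $t(z)=\langle e,z\rangle$, and define

$$\mathcal K=\{z:|z-t(z)e|\le t(z)/(10d)\},\qquad \mathcal Q=100d\,\mathbf 1+[0,3]^d,\qquad \Xi=100d\,\mathbf 1+[2,3]^d.$$

The cone $\mathcal K$ contains $\mathcal Q$ and lies in the nonnegative orthant. Write $\mathbb B(z,r)$ for a ball, and set

$$C_1=2(100d+3)\sqrt d,\qquad c_1=1/(4\sqrt d),\qquad \delta=c_1/20.$$

Let $\sigma(v)=10v^3-15v^4+6v^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. The $C^2$ cutoff $\chi(r)=1-\sigma(r-1)$ satisfies

$$\min\{\chi,1-\chi\}\le-\chi'\le2.\tag{2.1}$$

Consider a polygon whose legs are much longer than $w$ and whose interior angles are at least $30^\circ$. Round its corners by planar convex arcs to obtain a unit-speed curve $\Gamma(s)$ with $|\Gamma''|\le1/(100w)$ and $|\Gamma'''|=O(w^{-2})$. A parallel normal frame gives coordinates

$$(s,x,y)\in\mathbb R\times\mathbb R^{d-1-k}\times\mathbb R^k$$

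on the tube $|x|\le2w$, $|y|\le4w$. There $\partial_s$ is $\Gamma'$ times a factor in $[0.95,1.05]$. For an absolute constant $C_2\ge30$, the tube lies within $C_2w/3$ of the polygon. It is embedded if nonadjacent legs are $C_2w$ apart.

**Definition 2.1 (Channel).** Given a background $A$ and a depth $D$, put $H=20D$, $\chi_x=\chi(|x|/w)$, and $\chi_y=\chi(|y|/w)$. A *channel of index $k$* replaces $A$ on the tube by

$$F=A-\chi_x\chi_y\,h-(1-\chi_y)H\Omega,\qquad \Omega=\chi_x\,\chi\big(|y|/(2w)\big).\tag{2.2}$$

The channel is *plain* if $h=A-g$, where $g=t-4s-D$. A *flare* is a straight piece on which $A-t$ is constant and

$$h=h_0+p(s)\,\chi\big(|x|/\omega(s)\big).\tag{2.3}$$

Here $h_0$ is constant, $p'=4$, $0<\omega\le2w$, $|\omega'|\le\delta$, and $|\omega''|\le1/w$.

When $k=0$ we have $\chi_y=1$. When $k\ge1$, the last term of (2.2) is a deep moat that surrounds the descending core in the $y$-directions. A flare with $\omega=2w$ is a plain channel. Shrinking $\omega$ turns it into a narrow channel inside a wide ascending floor.

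**Lemma 2.2 (Channels have no small gradients).** *Suppose that $|\nabla A|\le\Lambda$ with $\Lambda\ge1$, that $\partial_sA\ge c_1$, and that $h\ge D/2$. If $k\ge1$, suppose also that $h\le H-D$. If $\Lambda w/D$ is sufficiently small, and in a flare $p/w$ is sufficiently large, then $|\nabla F|\ge c_1/4$.*

*In a plain channel, the condition on $\partial_sA$ is not needed where $\chi_x\chi_y>\delta$. Moreover, $\Omega$ may be replaced by any function that satisfies $-\Lambda\le H\partial_s\Omega\le0$ and $\partial_{|x|}\Omega\le0$, and that on $|y|\le2w$ is at least $\chi_x$ and independent of $y$.*

*Proof.* In a plain channel put $\mu=\chi_x\chi_y$. Then

$$\partial_sF=(1-\mu)\partial_sA+\mu\,\partial_sg-(1-\chi_y)H\partial_s\Omega,\qquad -6\le\partial_sg\le-2.\tag{2.4}$$

If $\mu\le\delta$, then $\partial_sF\ge c_1/2$. If $\mu>\delta$, both factors exceed $\delta$, and (2.1) gives

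$$\partial_{|x|}F\ge\frac{\delta^2D}{2w}(1-\chi_x)-(1-\mu)\Lambda-1,\qquad -\partial_{|y|}F\ge\frac{\delta^2D}{w}(1-\chi_y)-(1-\mu)\Lambda-1.$$

Suppose $|\nabla F|\le1$. Adding these inequalities and using $1-\mu\le(1-\chi_x)+(1-\chi_y)$ gives $1-\mu=O(w/D)$. Then (2.4) gives $\partial_sF\le-1$.

In a flare put $\mu=\chi_x\chi_y\chi(|x|/\omega)$. The derivative $\partial_{|x|}F$ has the additional nonnegative term $E=\chi_x\chi_y\,p\,|\chi'(|x|/\omega)|/\omega$, and

$$\partial_sF=\partial_sA-4\mu-E\,\omega'|x|/\omega.$$

Here $|\nabla A|=1$. So $|\nabla F|\le1$ forces $E\le2$, and the last term has magnitude at most $4\delta$. If $\mu\le\delta$, then $\partial_sF\ge c_1/2$. Otherwise the radial derivatives force all three factors of $\mu$ to be $1-O(w/D+w/p)$, and $\partial_sF\le-1$. $\square$

Under these hypotheses, direct differentiation bounds the Hessian of (2.2) by $O(1+\|\nabla^2A\|+(D+h)/w^2)$. In a flare there is an additional term $O(p/\omega^2)$.

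### 2.1 Folding a long channel into a cube

The background must rise along the channel, although the channel is much longer than the domain. A staircase makes this possible. Given a total duration $T$ and a stage duration $u$, set

$$n=\lceil(4T/u)^{1/d}\rceil,\qquad b=X/n,\qquad \ell=b/(10^3dC_1).\tag{2.5}$$

Measure coordinates from the lowest corner of $X\mathcal Q$. For $1\le l\le d$, let $\phi_l$ be smooth, nondecreasing, and zero on the negative axis. Its derivative is supported on the *risers* $[(i-\frac34)b,(i-\frac14)b]$, $1\le i\le n$. The derivative equals its maximum $L_l=(100n)^{l-1}$ on $[(i-\frac23)b,(i-\frac13)b]$.

The *staircase* is $S=\sum_l\phi_l(z_l)$, and the background is $A=t+S$. Using one fixed profile for all risers, we have

$$0\le S\le Cn^db,\qquad |\nabla A|\le Cn^{d-1},\qquad \|\nabla^2A\|\le Cn^{d-1}/b.\tag{2.6}$$

The *sites* are the points $b\mathbf i$ with $\mathbf i\in\{1,\dots,n\}^d$. Within distance $b/4$ of a site, $A-t$ is constant.

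**Definition 2.3 (Stage).** A *stage of duration $u$* is available at a site $z_0$ if the following is possible for at least a quarter, by volume, of the entrances $U\in z_0+[0,\ell]^d$.

The oracle modifies $A$ near $z_0$ and answers $u$ further queries. Then, for at least a quarter of the points $P$ of some axis-parallel cube of side $\ell$, it can complete the modification consistently with all answers, old and new. The completed modification has these properties:

- It begins as a straight plain channel leaving $U$ in direction $e$.
- It ends as a straight plain channel reaching $P$. This last direction and $P-U$ have nonnegative coordinates.
- Apart from these two pieces, it lies in $t(U)+\ell/2\le t\le t(P)-\ell/2$.
- All of it lies within $b/(100d)$ of $z_0$.

The *cost* of the stage is the increase of the parameter $s$ between $U$ and $P$.

For $\xi\in\Xi$, the *exit ray* starts at $X\xi$. Its direction is either $\xi$ or $e$, with the convention fixed in advance. The *entrance ray* is $\mathbb R_{\le0}e$. Put $K=10(d+1)3^d$.

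**Lemma 2.4 (Chaining).** *Suppose that $n\to\infty$, $w=o(b)$, and $T(w/X)^{d-1}$ is below a small constant depending only on $d$. Let at most $J$ forbidden balls of radius $r=o(b)$ be given, with $J(r/X)^{d-1}=o(1)$. Suppose that a stage is available at every site within sup-distance $b$ of at most $Ku$ earlier queries and at most $KJn^{-d}$ forbidden centers.*

*Then a resisting oracle can answer $T$ queries so that, for at least half of $\xi\in\Xi$, its answers are consistent with $A$ modified by a plain channel and $\lceil T/u\rceil$ stages. The channel follows the entrance ray to the origin, goes straight to the first stage, and finally leaves along the exit ray. In addition:*

1. *The channel satisfies $\partial_sA\ge c_1$, and the pieces overlap only where they are joined.*
2. *The finite legs outside the stages have total length $O(n^db)$. All but the first lie in $X\mathcal Q$ and miss the forbidden balls.*
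3. *No query is within $C_2w$ of the exit ray.*

The proof is in Appendix A. We package the result of such a construction as follows.

**Definition 2.5 (Module).** A *module* of index $k$, size $X$, duration $T$, depth $D$, and width $w$ consists of a background and a resisting oracle for $T$ queries. The background is $A=t+S$, where $S$ is zero or a staircase and $S\le D/100$. After the queries, for at least half of $\xi\in\Xi$, there is a consistent $C^2$ function $F_\xi$ with these properties:

- **(M1)** On $\mathbb B(0,2C_1X)$ we have $|\nabla F_\xi|\ge c$, $\|\nabla^2F_\xi\|\le L$, and $0\le A-F_\xi\le20D$.
- **(M2)** Outside $\mathbb B(0,C_1X)$, the function is $A$ with plain channels of index $k$ along the entrance and exit rays. On the entrance ray $s=t$. At $X\xi$ the parameter $s$ has a value in $[0,D]$, called the *cost*. No query is within $C_2w$ of the exit ray.

The constants $c,L>0$ must not depend on $X$.

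## 3 Hiding every critical point

### 3.1 The periodic theorem

**Theorem 3.1 (Optimality of scale-adaptive Cut-and-Flow).** *Fix $d$ and let $\varepsilon\to0$. Consider deterministic algorithms with exact value–gradient access to a 1-smooth $f:\mathbb T^d\to\mathbb R$.*

*(i) If $d\ge7$, then $Q_{\mathbb T^d}(\varepsilon)=\Theta_d(\varepsilon^{-\alpha_d})$.*

*(ii) If $d\ge4$, finding a point $z$ with both $|\nabla f(z)|\le\varepsilon$ and $f(z)\le f(0)$ has query complexity $\Theta_d(\varepsilon^{-\alpha_d})$.*

*The lower bounds hold even if the output need not be a queried point.*

*Proof idea.* We build modules with

$$T=\lceil X^{\alpha_d}\rceil,\qquad D=\kappa T,\qquad w=\eta X^{\alpha_d/2},\tag{3.1}$$

where $\eta$ is small and $\kappa$ is large. Then $T(w/X)^{d-1}\le2\eta^{d-1}$, as chaining requires. A stage of index zero contains a smaller module of index zero. A stage of index $k$ contains an index-zero module of dimension $d-k$. Finally, we attach one module to each critical point of a fixed periodic function.

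**Proposition 3.2 (Minima).** *Let $d\ge4$. For every sufficiently small $\eta$ there is a $\kappa$ such that modules of index zero satisfying (3.1) exist for all large $X$, with either exit convention.*

**Proposition 3.3 (Saddles).** *Let $d\ge7$ and $1\le k\le d/2$. For suitable $\eta$ and $\kappa$, modules of index $k$ satisfying (3.1) exist for all large $X$.*

**Lemma 3.4 (Attachment).** *Take a module from either proposition, with $X$ large. Put $R=40C_1X$ and*

$$B=\frac{D}{4R^2}\big(t^2+|x|^2-|y|^2\big),\qquad (t,x,y)\in\mathbb R\times\mathbb R^{d-1-k}\times\mathbb R^k.$$

*There is a resisting oracle for $T$ queries whose gradient answers all have norm at least a positive constant. Its final function $F$ is $C^2$, has Hessian $O(1)$, satisfies $|F-B|=O(D)$, and equals $B$ outside $\mathbb B(0,50R)$.*

The propositions are proved in Sections 3.2 and 3.3, and the lemma in Appendix C.

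*Proof of Theorem 3.1.* The upper bound is (1.1). It also covers (ii). The initial seam mesh of Li's algorithm contains $0$, and every later pivot and descent iterate is no higher than the best point of that mesh.

For the lower bounds, fix a smooth 1-periodic $\beta$ whose only critical points are $0$ and $1/2$. Require $\beta(v)=v^2$ for $|v|\le1/8$ and $\beta(v)=1-(v-1/2)^2$ for $|v-1/2|\le1/8$. With period $\Pi=500R$, put

$$B_*(z)=\frac{D\Pi^2}{4R^2}\sum_{l=1}^d\beta(z_l/\Pi).$$

The balls of radius $50R$ about its $2^d$ critical points are disjoint. On each ball, in suitable orthonormal coordinates, $B_*$ is a constant plus or minus a quadratic $B$ with $k\le d/2$. Outside the balls, $|\nabla B_*|\gtrsim D/X\to\infty$. The Hessian of $B_*$ is $O(D/X^2)=o(1)$.

For (i), run a separate oracle from Lemma 3.4 in each ball, with the appropriate sign. Answer other queries from $B_*$. After at most $T$ queries, pad each oracle with dummy queries and complete it. This gives a consistent periodic $F$ with Hessian at most a constant $L$ and gradient norm at least a constant $c$ at every query.

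The function $f(z)=F(\Pi z)/(L\Pi^2)$ is 1-smooth on $\mathbb T^d$. Its queried gradients have norm at least $c/(L\Pi)$, which exceeds $\varepsilon$ if $X=c'/\varepsilon$ with $c'$ small. Counting the output as one more query proves (i).

For (ii), modify only the ball about the minimum. Translate so that the origin is a point where $\sum_l\beta=1/2$. On the other balls $\sum_l\beta\ge0.99$, so they contain no acceptable output. The same argument applies. $\square$

### 3.2 A delay for minima with constant total loss

*Proof of Proposition 3.2.* Write $\alpha=\alpha_d$. For $d\ge5$ choose $\theta$ with

$$\max\Big\{\frac\alpha2,\ \frac{d-\alpha}{\alpha(d-1)}\Big\}<\theta<1-\frac\alpha d.\tag{3.2}$$

This is possible because $d/(d-1)<\alpha<2d/(d+2)$. For $d=4$ take $\theta=0.78$, which satisfies the left inequality.

Call $G\subset\mathbb R^d$ *admissible at size $X$* if it is star-shaped about $0$ and $X\mathcal Q\setminus G$ is covered by at most

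$$J=X^{(1-\theta)(d-1)-1/100}$$

balls of radius $X^\theta$. For every $X\ge1$ and every admissible $G$, we construct a module with $c=c_1/4$ that is *confined to $G$*. This means that $F_\xi=A$ at distance more than $1+C_2w$ from the union of $G$, the segment $[0,X\xi]$, and the two rays.

The constants are chosen in this order: $\eta$, a threshold $X_*$, the width used below $X_*$, then $\kappa\ge100$, and finally $L$. Increasing $\kappa$ only helps the smallness conditions, so $X_*$ does not depend on it.

**Base case.** For $X<X_*$ take $S=0$ and a small constant width. Choose tiny cubes centered at $je/(2T)$, $1\le j\le T$, so that all segments between consecutive cubes have directions in $\mathcal K$. Let $P_0=0$.

On receiving the $j$th query, choose $P_j$ in the $j$th cube at distance at least $r_0$ from the first $j$ queries. Require also that $[P_{j-1},P_j]$ stay $C_2w$ away from the first $j-1$ queries. Those queries are $r_0$-far from $P_{j-1}$, so a random choice works if first $r_0$ and then $w$ are small. Answer from the plain channel along the entrance ray and $P_0,\dots,P_j$.

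At the end, join $P_T$ to $X\xi$ and add the exit ray. For small $w$, these stay $C_2w$ away from all queries for at least half of the $\xi$. The channel is confined, and Lemma 2.2 gives the gradient bound. All remaining quantities are bounded in terms of $X_*$ and $\kappa$, and the cost is bounded independently of $\kappa$.

**Scales.** For $X\ge X_*$ use (3.1). Primes denote the parameters of the module of size $X'=X^\theta$, and we take $u=T'$. The left inequality of (3.2) gives, for some $\gamma>0$,

$$1+w'=o(w),\qquad w=o(X'),\qquad X'=o(b),\qquad \frac bu+\frac uT=O(X^{-\gamma}).\tag{3.3}$$

By (2.6), $S=o(T)$, $|\nabla A|\,w=o(D)$, and $\|\nabla^2A\|=O(1)$. The forbidden balls are those covering $X\mathcal Q\setminus G$. We must build a stage at any site satisfying the hypothesis of Lemma 2.4.

**The visible region.** Let $\mathcal O$ be the union of the forbidden balls and the balls of radius $C_2w$ about earlier queries. For a uniform entrance $U$, put $a=U+3\ell e$ and

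$$V=\{z\in\mathcal K:\ |z|\le\ell,\ [a,a+z]\cap\mathcal O=\emptyset\}.$$

We claim that the following hold with probability $1-o(1)$:

1. The segment $[U,a]$ misses $\mathcal O$, and so does $[a,a+\ell\xi]$ for nine tenths of $\xi\in\Xi$.
2. The set $\mathcal O$ misses $\mathbb B(a,200dw)$, and the forbidden balls miss $\mathbb B(a,C_1X')$.
3. The set $V$ is admissible at size $X'$.

A fixed segment translated by $U$ meets a ball of radius $r$ with probability $O((r/b)^{d-1})$. Moreover,

$$u(w/b)^{d-1}+Jn^{-d}(X'/b)^{d-1}=O(1/n).$$

With Markov's inequality this gives the first claim. The same estimate with constant multiples of the radii gives the second.

For the third claim, only queries within $2C_1X'$ of $a$ matter. Their expected number is $O(T(X'/X)^d)$. This is $o(1)$ when $d\ge5$, by (3.2).

When $d=4$, put $X''=X^{\theta^2}=X^{0.6084}\ge w$. A query at distance $r$ from $a$ hides a part of $X'\mathcal Q$ contained in a cylinder of length $O(X')$ and radius $O(wX'/r)$. This cylinder is covered by $O\big((X'/X'')(X'/r)^3\big)$ balls of radius $X''$. The expected total number of balls is therefore at most

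$$C\,\frac{u}{b^4}\,\frac{X'}{X''}\int_0^{2C_1X'}\Big(\frac{X'}r\Big)^3r^3\,dr=O(X^{0.4916}).$$

Admissibility allows $(X')^{0.65}=X^{0.507}$ balls. Markov's inequality proves the third claim.

**Answers.** Fix such a $U$, and let $s_a$ be the channel parameter at $a$. Run the smaller module confined to $V$, with exit direction $\xi$. Put

$$\tilde F(z)=F'_\xi(z-a)+t(a)+D'-D-4s_a,\tag{3.4}$$

and define $\tilde A$ from $A'$ by the same formula. Then $D/2\le A-\tilde A\le6D$ near the site, provided $0\le s_a\le D$. The cost bound below guarantees this.

Let $\psi$ be the cutoff of $V$ from Lemma B.1, translated to $a$. In the stage use

$$F=(1-\psi)A+\psi\tilde F.\tag{3.5}$$

Along the entrance ray, away from the smaller module, this is a flare with $\omega=w'$. Let $\omega$ decrease from $2w$ to $w'$ on $-2\ell\le t-t(a)\le-\ell$. The constant in (3.4) makes the result agree with the incoming plain channel. The smaller module's answers determine the answers to the next $u$ queries.

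**Exit.** The part of $[a,a+\ell\xi]$ at distance at least $\ell/2$ from $a$ passes within $C_2w$ of a new query with probability $O(u(w/b)^{d-1})=o(1)$ over $\xi$. Thus at least a quarter of the $\xi$ avoid this event, satisfy claim 1, and are offered by the smaller module.

For such a $\xi$, add the ray $\mathbb R_{\ge0}\xi$ to $V$ and use (3.5) up to $P=a+\ell\xi$. The part of the ray within distance $\ell$ was already in $V$, so $\psi$ does not change near any query. Widen $\omega$ back to $2w$ between distances $2\ell$ and $3\ell$ from $a$. This produces a plain channel with $s=s_a+s'$. The cost of the stage is the cost of the smaller module plus $O(b)$.

**Gradients and Hessians.** Confinement and $1+w'=o(w)$ leave three kinds of points in the stage.

- On the two tubes outside the visible region and the smaller module, Lemma 2.2 applies. Here $p\asymp D'\gg w$, because $w\ll b\ll u$.
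- Where $\psi=1$ locally and $\tilde F$ differs from $\tilde A$, we have $F=\tilde F$. Either (M1) for the smaller module or Lemma 2.2 for its straight channels applies.
- Elsewhere $F=(1-\psi)A+\psi\tilde A$. The vector $v$ of Lemma B.1 has nonnegative coordinates wherever $S'$ varies. Hence $\partial_vF\ge\langle v,e\rangle\ge1/2$ and $|\nabla F|\ge1/4$.

Outside the stages, either Lemma 2.2 applies or $\partial_eF=\partial_eA\ge1$. So the gradient bound $c_1/4$ is preserved.

At each point the Hessian is either exactly that of the smaller module or is bounded by the explicit formulas. The explicit bound depends only on $d$, $\eta$, $\kappa$, and the base case. Thus $L$ does not grow with the number of levels. The bound $0\le A-F\le20D$ follows from (3.5) and $D'=o(D)$.

All finite legs and visible regions lie in $G$; for the first leg this uses star-shapedness. The new module is therefore confined.

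**Cost.** Let $\lambda(X)$ be the supremum of the cost divided by $T$. Lemma 2.4 and (3.3) give

$$\lambda(X)\le\Big(1+\frac uT\Big)\lambda(X^\theta)+C\frac bu\le(1+CX^{-\gamma})\lambda(X^\theta)+CX^{-\gamma}.\tag{3.6}$$

The sum of $Y^{-\gamma}$ over the sizes $Y=X,X^\theta,X^{\theta^2},\dots$ above $X_*$ is bounded independently of $X$. Hence $\lambda$ has a bound independent of both $X$ and $\kappa$. Choose $\kappa$ above this bound. $\square$

### 3.3 A comb of exits for saddles

*Proof of Proposition 3.3.* Put $m=d-k\ge4$ and use (3.1). Primes now denote an index-zero module in $\mathbb R^m$, with exit direction $e$ and a small width constant $\eta'$. Choose its size by

$$(X')^{\alpha_m}=\eta_1X^{(d-\alpha_d)/(d-1)},$$

where $\eta_1$ is a small constant. Put $u=T'$ and $\rho=u^{(d-2)/(d-1)}$.

Then $u=o(T)$, and (2.5) gives $(u/b)^d\to4\eta_1^{d-1}$. So $b\asymp u$, and

$$u(\rho/b)^{d-1}=(u/b)^{d-1}\ \text{ is as small as we wish.}\tag{3.7}$$

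Since $u(w/b)^{d-1}=O(1/n)$, we have $w=o(\rho)$. Since $\alpha_m\ge6/5$ and $d\ge7$, we also have

$$X'\le u^{5/6}\le\rho=o(u),\qquad w'\asymp\sqrt u=o(w).\tag{3.8}$$

We build a stage of cost $O(u)$. Lemma 2.4, with no forbidden balls, then gives total cost $O(T)$, while (2.6) gives $S=O(T)$. A large $\kappa$ completes the module.

**The comb.** Put $a=U+3\ell e$ and use orthonormal coordinates $(t,x,y)$ centered at $a$. Identify the $(t,x)$-space with $\mathbb R^m$, matching the two vectors $e$. Let $f_1,\dots,f_{d-1}$ be the transverse basis vectors, with $f_1$ an $x$-direction. Set

$$\rho_j=3C_110^{d-1-j}\rho,\qquad \Delta=100d\rho_0,\qquad N=\Big\lfloor\frac{\ell}{10d\Delta}\Big\rfloor,\qquad t_{j,i}=(jN+i)\Delta.$$

With $\sigma_1(v)=\int_{-\infty}^v\sigma$, define

$$\zeta_j(t)=\rho_0\big[\,5\sigma(t/\rho_0)f_1+\sigma_1(t/\rho_0-1)f_j\,\big].$$

This curve first steps aside in direction $f_1$ and then drifts in direction $f_j$.

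Let $\tau(t)$ be smooth and nondecreasing, equal to $t$ for $t\le\ell/2$ and constant for $t\ge\ell$, with $\tau'\le1$ and $\tau''=O(1/\ell)$. For a word $I=(i_1,\dots,i_j)$ over $\{1,\dots,N\}$ of length $0\le j\le d-1$, put

$$\gamma_I(t)=\sum_{l=1}^j\zeta_l\big(\tau(t)-t_{l,i_l}\big),\qquad (x_I,y_I)=(x,y)-\gamma_I(t).$$

The *cable* $I$ is the region $|x_I|\le2\rho_j$, $|y_I|\le4w$, $t_{j,i_j}\le t\le2\ell$. The empty word is the *root*, and it begins at $t=-2\Delta$. Words of length $d-1$ are *leaves*. For $t\ge\ell$, the centers of the $N^{d-1}$ leaves form a fixed cubic grid of spacing $\Delta$.

Two cables meet only if one is a child of the other, and then only while $t$ is within $\rho_0$ of the child's start. There are two cases to check.

- Suppose that neither word is a prefix of the other, and that they first differ in position $l$. Whenever both cables exist, convexity of $\sigma_1$ shows that their $f_l$-coordinates differ by at least $\Delta-2\rho_0-5d\rho_0>4\rho_0$.
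- Suppose that one word is a prefix of the other. Once the first additional side step is complete, their $f_1$-coordinates differ by at least $5\rho_0$.

These junction intervals are disjoint, so at most two cables meet at any point. At a junction the child's relative displacement is $\varphi(t)f_1$, with $\varphi,\varphi'\ge0$. In particular, *parent and child have the same coordinate $y_I$*, so their moats fit together.

**Pruning.** Call a leaf *clear* if its curve and those of all its ancestors stay $5\rho_0$ away from the earlier queries for $-3\ell\le t\le2\ell$. These curves have length $O(\ell)$ and are translated rigidly by $U$. A given leaf therefore fails to be clear with probability $O(u(\rho/b)^{d-1})$.

By (3.7), for at least half of the entrances, 99% of the leaves are clear. Fix such an entrance, and keep only the clear leaves and their ancestors.

**The function.** On $-2\ell\le t\le-\ell$, rotate the frame of the incoming channel to the chosen splitting $(x,y)$. This changes $\partial_s$ by $O(w/\ell)=o(1)$ in a region where $|\nabla A|=1$, so the proof of Lemma 2.2 is unaffected. On $[-3\Delta,-2\Delta]$ use a flare from $\omega=2w$ to $\omega=w'$, with $p=D'+4t\ge D'/2$.

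On a cable $I$ of length $j$, let $\psi=\chi_I:=\chi(|x_I|/\rho_j)$, with three adjustments:

- At the junction of $I$ with a child $I'$, use $\psi=1-(1-\chi_I)(1-\chi_{I'})$. The child appears where $\chi_I=1$, so $\psi$ is $C^2$.
- On $[-2\Delta,-\Delta]$, replace the root's radius by a function $\varrho(t)$ that increases smoothly from $w$ to $\rho_0$, with $\varrho'\le1$.
- On $[\ell,2\ell]$, multiply $\psi$ by $\chi(t/\ell)$.

Define $\tilde A$ and $\tilde F$ as in (3.4), now as functions of $(t,x)$. On the root, $S'$ is constant for $t\le-\Delta$ and for $t\ge\Delta$. For $t\ge\Delta$, extend $\tilde A$ to all cables as $t$ plus a constant. On the comb set

$$F=A-\psi\Big[\chi_y\,(A-\tilde F)+(1-\chi_y)H\,\chi\big(|y_I|/(2w)\big)\Big],\qquad \chi_y=\chi(|y_I|/w).\tag{3.9}$$

A query in the root with $|t|\le\Delta$ is passed to the smaller module as $(t,x)$. For $t>\Delta$ the oracle answers with $\tilde F=\tilde A$. For $t<-\Delta$ it uses the known entrance channel. After $u$ queries, pad the smaller module if necessary.

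**Exit.** Choose the smaller module's parameter $\xi$, a leaf $I$, and a point $P\in a+\ell\Xi$, all uniformly and independently. Let $x_\xi$ be the transverse position of the smaller module's exit ray.

Carry that narrow channel along the leaf. That is, on $|x_I|\le\rho_{d-1}$ evaluate $F'_\xi$ at $(t,x_I)$. Before a branch appears, $\gamma_I$ agrees with the corresponding ancestor. Hence the narrow channel stays where $\psi=1$ until $t=\ell$.

For $t\ge\ell$, replace $\psi$ on this leaf by

$$1-(1-\psi)\big(1-\chi(|x_I-x_\xi|/w)\big).$$

At $t=2\ell$ only a flare with $\omega=w'$ remains. Widen it to a plain channel on $[2\ell,3\ell]$, continue to $t=4\ell$, and turn straight toward $P$.

Apart from the smaller module not offering $\xi$, there are three ways to fail.

1. The leaf is not clear. This has probability at most $1/100$.
2. The carried channel meets a new query. For a fixed leaf, this has probability $O(u(w'/X')^{m-1})=O((\eta')^{m-1})$ over $\xi$.
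3. The axis of the new wide tube passes within $C_2w$ of one of the $O(u)$ queries near the site. For fixed $P$ and $\xi$, a query obstructs the piece parallel to $e$, or the first half of the last segment, for only $O(1)$ leaves. It obstructs the second half with probability $O((w/\ell)^{d-1})$ over $P$. The total probability is $O(u(\rho/b)^{d-1})$.

For small $\eta'$ and $\eta_1$, each failure has probability at most $1/100$. By Fubini's theorem, at least a quarter of the points $P$ admit a consistent completion. The cost is at most $D'+O(b)=O(u)$.

**Gradients and Hessians.** Lemma 2.2 covers the flares and plain channels. In the comb, first consider a point near which $\tilde F=\tilde A$ or $\chi_y=0$. We choose a bounded vector $v$ with $\langle v,e\rangle=1$ that preserves $y_I$ and increases neither $\psi$ nor $A-\tilde A$. Then (3.9) gives $\partial_vF\ge1$.

On a single cable take $v=e+\gamma_I'$. This equals $e$ wherever $S'$ varies. In the widening part of the root take $v=e+(\varrho'/\varrho)x$.

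At a junction, take the parent's vector where $\chi_{I'}=0$ and the child's vector elsewhere. The child's vector preserves $\chi_{I'}$, and it moves $x_I$ in direction $+f_1$. Let the child have length $j$. If $\nabla\chi_I\ne0$ at such a point, then $|x_I|\ge10\rho_j$ and $|x_I-\varphi f_1|\le2\rho_j$. So $\langle x_I,f_1\rangle>0$, and $\chi_I$ does not increase.

At all remaining points $\psi=1$ and $|y_I|\le2w$. In the coordinates $(t,x_I,y_I)$,

$$F=(1-\chi_y)(A-H)+\chi_y\tilde F,\qquad \tilde F-(A-H)\ge D.$$

Also $c\le|\nabla\tilde F|=O(\sqrt u)$. Inside the smaller module, the upper bound follows from (M1) by Taylor's formula with step $\sqrt u$. On its straight channels the upper bound is explicit, and the lower bound is Lemma 2.2.

If $|\nabla_{y_I}F|\le1$, then (2.1) gives

$$\min\{\chi_y,1-\chi_y\}\le w/D=o(u^{-1/2}).$$

Hence $\nabla_{t,x_I}F$ is within $o(1)$ of either $e$ or $\nabla\tilde F$. The change of coordinates and its inverse have bounded derivatives, so $|\nabla F|$ is bounded below.

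Finally, every cutoff in (3.9) varies on a scale of at least $w$ and multiplies a quantity of size $O(D)$. Also $\gamma_I''=O(1/\rho)$, $\nabla\tilde F=O(\sqrt u)$, and $\nabla^2\tilde F=O(1)$. The Hessian of $F$ is therefore $O(1+D/w^2)=O(1)$. Formula (3.9) gives $0\le A-F\le H$, which completes (M1). $\square$

### 3.4 Consequences for other domains

**Corollary 3.5.** *For deterministic algorithms with exact value–gradient queries to a 1-smooth function, the following hold as $\varepsilon\to0$ with $d$ fixed.*

*(i) For $d\ge7$, finding an $\varepsilon$-stationary point of $f:\mathbb R^d\to[0,1]$ takes $\Theta_d(\varepsilon^{-2})$ queries.*

*(ii) For $d\ge4$, the same bound holds for $f:\mathbb R^d\to\mathbb R$ with $f(0)-\inf f\le1$.*

*(iii) For $d\ge4$, finding a point of $[0,1]^d$ where $-\nabla f$ is within $\varepsilon$ of the outward normal cone takes $\Theta_d(\varepsilon^{-\alpha_d})$ queries.*

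*Proof.* Gradient descent gives the upper bounds in (i) and (ii). The upper bound in (iii) is in Theorem 2 of Ou, Paudice, and Wang (2026).

For (i), take the periodic $F$ from the proof of Theorem 3.1, whose values lie in a fixed interval of length $CD$. For (ii), take $F$ from Lemma 3.4 with $k=0$, so that $F(0)-\inf F\le CD$. In either case,

$$f(z)=F\big(\sqrt{CD/L}\,z\big)/(CD)$$

belongs to the required class after adding a fixed constant. Its queried gradients have norm at least $c/\sqrt{CDL}$. Take $D$, and hence $T$, proportional to $\varepsilon^{-2}$.

For (iii), restrict the function of Lemma 3.4 with $k=0$ to $[-60R,60R]^d$. On the boundary, $-\nabla F=-\nabla B$ points into the cube, so the residual equals the gradient norm. Rescale as in Theorem 3.1. $\square$

The exponents in (ii) and (iii) are due to Ou, Paudice, and Wang. The corollary removes their polylogarithmic losses. For $d\ge7$, part (ii) was already proved by Zhou, Liu, and Suzuki (2026), even for randomized algorithms.

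## 4 What the dimension count reveals

Both kinds of stage must last at least as long as the journey to the next site, up to a constant. They differ in where the delay takes place and in how the exits are kept open.

Table 1: The two kinds of stage.

| | Minimum | Saddle of index $k$ |
|---|---|---|
| dimension of the inner module | $d$ | $d-k$ |
| prepared exits | visible part of a cone | leaves of a comb |
| earlier queries | cast shadows | remove branches |
| journey versus delay | $b=o(u)$ | $b=O(u)$ |
| levels at which it is used | all | outermost only |
| range proved | $d\ge4$ | $d\ge7$, $1\le k\le d/2$ |

Dimension seven enters twice. The inner module needs $d-k\ge4$. It must also fit inside the comb, which requires $1/\alpha_{d-k}\le(d-2)/(d-1)$. Both conditions are equalities at $(d,k)=(7,3)$. They are limits of this construction, and we do not claim that seven is the true threshold.

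This leaves three questions.

1. **Are saddles cheaper than minima for $4\le d\le6$?** By Theorem 3.1(ii), an algorithm that beats (1.1) in these dimensions must sometimes return a point higher than $f(0)$.
2. **What is the deterministic exponent in dimension three?** Even on the cube, the bounds of Ou, Paudice, and Wang place it only between $5-\sqrt{17}$ and $1$.
3. **What is the randomized complexity on the torus?** Our oracle chooses each exit after seeing the queries, so it does not provide a hard distribution.

## A Routing on the staircase

We prove Lemma 2.4, in coordinates where $X\mathcal Q=[0,3X]^d$. Order the sites lexicographically, with the last coordinate most significant.

**Quiet sites.** Given at most $M$ points, call the site $b\mathbf i$ *quiet* if the following holds for each $0\le l\le d$: at most $KMn^{l-d}$ of the points $q$ satisfy $|q_{l'}-bi_{l'}|\le b$ for all $l'>l$. The average of this count over the sites is at most $3^dMn^{l-d}$. So at most a tenth of the sites are not quiet.

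Apply this to the queries, with $M=2T$, and to the forbidden centers, with $M=J$. The oracle always moves to the next site that is currently quiet for both. A stage is available there. Skipped sites never become quiet again, and at most $n^d/2$ stages are needed. The oracle therefore never runs out of sites.

**Routes.** Let $P$ be an exit of site $b\mathbf i$, and let $U$ be an entrance of a later site $b\mathbf i'$. Let $j$ be the largest index with $i_j\ne i'_j$. For $Y\in[2X,3X]^d$ and $0\le l<j$, put

$$P^l=(Y_1,\dots,Y_l,\ P_{l+1},\dots,P_d),$$

$$U^l=(Y_1,\dots,Y_l,\ U_{l+1}-0.6b,\ U_{l+2}-0.4b,\dots,U_j-0.4b,\ U_{j+1},\dots,U_d).$$

The route is $P^0,\dots,P^{j-1},U^{j-1},\dots,U^0,U$. Its interior angles exceed $30^\circ$.

Within distance $b/100$ of each leg, the derivative of $A$ in the unit direction of that leg is at least $2c_1$. This is immediate for directions with nonnegative coordinates. Two other types of leg occur.

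- On the *middle leg* $P^{j-1}U^{j-1}$, coordinate $j$ increases by at least $0.3b$. Each higher coordinate changes by at most $b/(50d)$, away from the risers.
- On a *return leg* $U^lU^{l-1}$, coordinate $l$ decreases by at most $4X$. Meanwhile coordinate $l+1$ climbs $0.2b$ at slope $L_{l+1}$, and $0.2bL_{l+1}-4X(L_l+1)\ge12X$.

The tangent of a rounded corner is a positive combination of the two adjacent directions. Hence $\partial_sA\ge c_1$ throughout the tube.

A route with $j=1$ has length $O(b(i_1'-i_1))$. Any other route has length $O(X)$, and there are at most $n^{d-1}$ of these. The total length is $O(n^db)$.

**Avoidance.** Take $P$, $U$, and $Y$ independent and uniform in their cubes. Consider a leg whose main coordinate is $l$; for the last leg take $l=1$. It passes within $r=o(b)$ of a given point with probability

$$O\big(r^{d-1}/(X^{l-1}b^{d-l})\big).$$

Indeed, where the leg crosses a given level of coordinate $l$, the lower coordinates have density $O(1/X)$ and the higher ones have density $O(1/b)$, independently.

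Only $O(Mn^{l-d})$ points can be met, by quietness. This remains true after the current stage, which adds only $u=O(Tn^{-d})$ queries. The route therefore passes within $r$ of one of the points with probability $O(M(r/X)^{d-1})$.

Apply this to the queries, with radius $C_2w$, and to the forbidden balls. The total failure probability is below $1/100$. Usable pairs $(P,U)$ have probability at least $1/16$, so a good route exists.

After the last stage, follow $P^0,\dots,P^d=Y$, where $Y$ is the point $X\xi$ in the original coordinates. The same estimate applies. The exit ray passes within $C_2w$ of a given point with probability $O((w/X)^{d-1})$. Conditioning on a usable $P$ multiplies these probabilities by at most four. Thus at least half of the $\xi$ can be reached. The first leg is chosen before any query and needs no avoidance.

**Disjointness.** Replace each stage by its segment $[U,P]$. The background increases along the resulting polygon.

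Suppose that two nonadjacent legs contain points $z_1$ and $z_2$, in this order, within $C_2w$ of each other. Every leg other than a return leg contains a segment of length $\gtrsim b$ at distance $\gtrsim b$ from the risers. If such a leg lies between the two points, tilt that segment and translate the rest of the arc by $z_1-z_2$. This gives a closed polygon along which $A$ strictly increases, which is impossible.

Otherwise, write $U^j=P^{j-1}$ and $U^{-1}=U$. The two legs are then $U^lU^{l-1}$ and $U^{l'}U^{l'-1}$ with $l'\le l-2$. Coordinate $l-1$ is at least $2X$ on the first and at most $X+b$ on the second, again a contradiction.

Finally, $A-t$ is constant near a site. There, earlier legs lie below $t(U)$ and later legs lie above $t(P)$, by amounts proportional to arclength. So they meet the stage only at its two ends. $\square$

## B A smooth cutoff for the visible region

**Lemma B.1.** *Let $V\subset\mathcal K$ be star-shaped about $0$ and contain $\mathcal K\cap\mathbb B(0,200dw)$. Put $V^*=V\cup\mathbb R_{\le0}e$. There is a $C^2$ function $\psi:\mathbb R^d\to[0,1]$ with $\nabla\psi=O(1/w)$ and $\nabla^2\psi=O(1/w^2)$ such that:*

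1. *It equals $1$ within $0.9w$ of $V^*$ and vanishes beyond distance $2.1w$.*
2. *Near $z$ it depends only on $V^*\cap\mathbb B(z,3w)$. Where $V^*$ is locally a line, it equals $\chi(\operatorname{dist}(\cdot,V^*)/w)$.*
3. *At each point of its support there is a vector $v$ with $|v|\le2$, $\langle v,e\rangle\ge1/2$, and $\partial_v\psi\le0$. If $t\ge100dw$, then $v$ has nonnegative coordinates.*

*Proof.* Let $W$ be the $1.5w$-neighborhood of $V^*$. Convolve $\mathbf 1_W$ with a radial mollifier that is positive exactly on the open ball of radius $0.6w$.

For a line, the result is $\chi_0(r/w)$, where $r$ is the distance to the line. The divergence theorem gives $\chi_0'<0$ on $(0.9,2.1)$. Thus $\chi\circ\chi_0^{-1}$ extends to a nondecreasing $C^2$ function on $[0,1]$ that is constant near both ends. Let $\psi$ be its composition with the convolution. The derivative bounds and the first two properties follow.

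The set $W$ is a union of convex sets containing $\mathbb B(0,1.5w)$. Every translate used in the convolution is therefore star-shaped about $0$, so $\psi$ is radially nonincreasing. For $t\ge100dw$, take $v=z/|z|$.

For $t<100dw$, the set $W$ is locally a solid of revolution about the axis. Its radius is a $\frac1{10}$-Lipschitz function of $t$. If $\nabla\psi(z)=0$, take $v=e$. Otherwise $z$ is at least $0.9w$ from the axis, and we take $v=e+\nu$, where $\nu$ is the outward transverse unit vector at $z$. Throughout $\mathbb B(z,0.6w)$, moving along $v$ increases the distance from the axis at rate at least $0.7$. So $\mathbf 1_W$ is nonincreasing along $v$ on that ball, and $\partial_v\psi(z)\le0$. $\square$

## C Attaching a module to a quadratic

We prove Lemma 3.4. Throughout, $D/X\to\infty$ and $w=o(X)$.

We need $|\nabla B|\ge1$ for $|z|\ge w$. If $k\ge1$, this holds because $\alpha_d\ge3/2$ gives $Dw/X^2\to\infty$. If $k=0$, first add $2\chi(200|z|/R)\sqrt{1+|z|^2}$ to $B$. The result is radial, has bounded Hessian, and has radial derivative at least $1$ for $|z|\ge1$. We keep the name $B$.

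**Making room.** Place the origin of the module at $o=(R/2)e$, and put

$$\mathcal A=(1-\nu)B+\nu\big(A(\cdot-o)+D/16\big),\qquad \nu=\chi\big(10|t-R/2|/R\big)\,\chi\big(20|(x,y)|/R\big).$$

Then $\nu=1$ on $\mathbb B(o,2C_1X)$. On the support of $\nu$ we have $|A(\cdot-o)|\le D/100+O(X)$.

Where $\partial_t\nu>0$ we have $B\le0.0425D$, and where $\partial_t\nu<0$ we have $B\ge0.0875D$. So the derivative of $\nu$ contributes nonnegatively to $\partial_t\mathcal A$, and

$$\partial_t\mathcal A\ge1\qquad(t\ge R/20).$$

Also $|\nabla\mathcal A|=O(D/X)$ on $\mathbb B(0,50R)$.

**Starting the channel.** Use the tube about the $t$-axis, with core $g=-15D/16-3(t-R/2)$. On this tube, $D/2\le\mathcal A-g\le2D$ for $|t|\le R/2$. Define

$$\Omega_0=\chi\big(10|(t,x)|/R\big)\,\chi\big(|y|/(20R)\big).$$

Let $\Omega=\Omega_0$ for $t\le0$. For $t\ge0$ let

$$\Omega=1-(1-\Omega_0)\big(1-\chi_x\,\chi(|y|/(2w))\big).$$

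The two formulas agree for $|t|\le R/20$. With $\mu=\chi(-10t/R)\chi_x\chi_y$, set

$$F=(1-\mu)\mathcal A+\mu g-(1-\chi_y)H\Omega\qquad(t\le R/2-C_1X).\tag{C.1}$$

On $\mathbb B(o,2C_1X)$, use the module's function plus $D/16$, and pass queries there to the module. By (M2), this agrees with (C.1) on the overlap. Elsewhere put $F=\mathcal A$.

After the queries, fade out the exit channel with a cutoff between radii $1.2C_1X$ and $1.8C_1X$ from $o$. No query lies in that tube, so no answer changes. This is the only place where small gradients are created.

**Verification.** It remains to bound the gradient of (C.1). There are four regions.

1. *For $t\ge R/20$.* Outside the tube, $\partial_tF\ge\partial_t\mathcal A\ge1$. Inside it, Lemma 2.2 applies with the modified $\Omega$ and $\Lambda=O(D/X)$.

2. *For $t\le R/20$, outside the tube.* Here $F=B-(1-\chi_y)H\Omega_0$. We have $\partial_{|(t,x)|}F\ge\partial_{|(t,x)|}B\ge0$. The only term opposing $\partial_{|y|}B$ comes from the outer cutoff. It has size at most $2D/R$ and occurs where $|\partial_{|y|}B|\ge10D/R$. Hence $|\nabla F|\ge|\nabla B|/2\ge1/2$.

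3. *For $t\le-R/20$, in the tube.* Both $\mu$ and $\Omega_0$ are nondecreasing in $t$. Thus $\partial_tF\le(1-\mu)\partial_tB-3\mu\le-3$.

4. *For $|t|\le R/20$, in the tube.* Here $\Omega=1$. If $\mu>\delta$, Lemma 2.2 applies without its condition on $\partial_sA$. If $\mu\le\delta$, the point is at least $w$ from the axis. The cutoff terms only increase $\partial_{|x|}F$ and decrease $\partial_{|y|}F$, reinforcing the signs of $\nabla B$. Hence $|\nabla F|\ge(1-\delta)|\nabla B|-3\delta\ge1/2$.

Every new cutoff varies on a scale of at least $w$ and multiplies a term of size $O(D)$. So the Hessian is $O(1)$ and $|F-B|=O(D)$. All modifications lie in $\mathbb B(0,50R)$. $\square$
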